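# On Descent Methods for Simple Stochastic Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Condon showed that the optimal values of a stopping simple stochastic game form the only local minimum of a quadratic program with linear constraints. We ask how many straight steps it takes to walk down to this minimum, if the steps may have any direction and length but must stay feasible and never go uphill. For a game with $n$ max and min nodes, $2^n-1$ steps always suffice, and $2^{n-1}$ can be necessary from the standard initial vector. Our main result is that a random start does not remove the difficulty. There are games, of size polynomial in $n$, in which $2^{\Omega(n^{2/3})}$ steps are necessary from all but a $2^{-\Omega(n^{2/3})}$ fraction, by volume, of the feasible vectors in the unit cube. We also give games in which, for every positive weighting of the terms of the objective function, some feasible vector needs $2^{(n-1)/2}$ steps.

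## 1 Introduction

This paper concerns the shape of the quadratic program that Condon [5] attached to a stopping simple stochastic game. The program is not convex, but its only local minimum is the vector of optimal values, so a walk downhill can never get stuck. We ask how many turns such a walk must make. That is, what is the least number of segments in a feasible polygonal path that leads downhill from a given vector to the minimum? This number does not depend on any rule for choosing directions or step lengths. A lower bound on it applies even to a method that is told the solution in advance.

We obtain the following answers, where $n$ is the number of max and min nodes.

- The worst case lies between $2^{n-1}$ and $2^n-1$. The lower bound holds from the initial vector used in [5], in a game with $O(n)$ nodes in all.
- Bad starting points need not be rare. In some games, a vector drawn uniformly from the feasible part of the unit cube needs $2^{\Omega(n^{2/3})}$ segments with probability $1-2^{-\Omega(n^{2/3})}$.
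- Weighting the terms of the objective function does not repair the program, even if the weights are chosen with full knowledge of the game. In some games, every choice of positive weights leaves a feasible vector that needs $2^{(n-1)/2}$ segments.

These results concern descent within the feasible region of this program. They do not say that the games are hard to solve by other means.

Definitions and three general lemmas are in Section 1.1, notation for the constructions is in Section 1.2, and earlier work is discussed in Section 1.3. Section 2 contains the three lower bounds. Section 3 gives the upper bound and explains two limits on the lower bounds. Section 4 lists some open problems.

### 1.1 Games, the Quadratic Program and Its Paths

A *simple stochastic game* (SSG) is a directed graph with max, min and average nodes, a 0-sink and a 1-sink. Every node other than a sink has two children, which may coincide. We call the max and min nodes *player nodes*, and $n$ always denotes their number. Strategies $\sigma$ and $\tau$ select a child at each max node and each min node, respectively. At an average node a fair coin selects the child. All games in this paper are *stopping*: under every pair of strategies, every node has a path to a sink.

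A *vector* $\bar v$ assigns a real number $v(i)$ to each node $i$, so that the sinks receive 0 and 1 and each average node receives the mean of its children. Since the game is stopping, all entries are affine functions of the entries at the player nodes. We therefore regard vectors as points of $\mathbb R^n$.

A min node $i$ with children $j$ and $k$ has two *slacks*, $v(j)-v(i)$ and $v(k)-v(i)$. At a max node the slacks are $v(i)-v(j)$ and $v(i)-v(k)$. A vector is *feasible* if no slack is negative. The smaller slack of $i$ is its *residual* $r(i)$, and $i$ is *stable* if $r(i)=0$.

We use the following standard facts [4, 14]. Exactly one vector makes every player node stable. It is the *optimal value vector* $\bar v^*$, and
$$v^*(i)=\max_\sigma\min_\tau v_{\sigma,\tau}(i),$$
where $v_{\sigma,\tau}(i)$ is the expected value of the sink reached from $i$. The same holds for *generalized* games, which may have any number of sinks with arbitrary real values.

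Condon's program minimizes, over the feasible vectors,
$$F(\bar v)=\sum_{\substack{\text{player nodes } i\\ \text{with children } j,k}}(v(i)-v(j))(v(i)-v(k)).$$
Each term is the product of the two slacks of a node. Hence $F\ge0$ on the feasible region, with equality only at $\bar v^*$. We write $P$ for the polytope of feasible vectors in $[0,1]^n$. A *random feasible vector* is a uniformly distributed point of $P$.

#### 1.1.1 Paths

A *path* is a polygonal path of feasible vectors. It may leave the unit cube. A *descent path from $\bar v$* is a path from $\bar v$ to $\bar v^*$ along which $F$ never increases.

Our lower bounds hold for a wider class. For $\rho\ge1$, a *$\rho$-path from $\bar v$* is a path from $\bar v$ to $\bar v^*$ along which $F\le\rho F(\bar v)$. Every descent path is a 1-path.

**Lemma 1** *If $\bar v$ and $\bar v'$ are feasible and $\nabla F(\bar v)\cdot(\bar v'-\bar v)\le0$, then $F\le\max\{F(\bar v),F(\bar v')\}$ on the segment between them.*

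On the segment, $F$ is a polynomial of degree at most two. If it is convex, its maximum is at an endpoint. If it is concave, its derivative starts non-positive and stays so. This proves the lemma.

Consider any method whose iterates are feasible, whose steps do not start uphill, and whose objective values at the iterates stay within $\rho$ times the initial value. By Lemma 1, joining its iterates gives a path on which $F$ obeys the same bound. With a monotone line search, this covers projected gradient, Frank–Wolfe, affine scaling and primal active-set methods, with $\rho=1$. The length of the steps is irrelevant.

All our lower bounds count segments in the same way.

**Lemma 2** *Let $y_0,\dots,y_m$ be continuous real functions on a path, and suppose that*

*(a) $y_0$ takes a value $\le-1$ and a value $\ge1$;*

*(b) for $1\le j\le m$, we have $y_j\ge1$ wherever $|y_{j-1}|=1$, and $y_j\le-1$ wherever $y_{j-1}=0$;*

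*(c) $y_m$ everywhere has the same sign as a fixed affine function $h$ of the vector.*

*Then the path has at least $2^m$ segments.*

To see this, call a subpath a *crossing* of $y_j$ if $y_j$ is $1$ at one end and $-1$ at the other. By (a), $y_0$ has a crossing. A crossing of $y_{j-1}$ contains a zero of $y_{j-1}$, which divides it into two parts. By (b), each part contains a crossing of $y_j$. Thus $y_m$ has $2^m$ non-overlapping crossings. Inside each of them, $h$ arrives at zero from non-zero values. An affine function does this at most once on a segment, and the lemma follows.

#### 1.1.2 Weights

Given positive weights $\lambda_i$, let $F_\lambda$ be obtained from $F$ by multiplying the term of node $i$ by $\lambda_i$. Descent paths and $\rho$-paths for $F_\lambda$ are defined as before. At every feasible vector,
$$\lambda_i\,r(i)^2\le F_\lambda(\bar v).\tag{1}$$

A game can impose weights on its own terms. The device is the loop that Condon uses in [5, Figure 1] to slow down successive approximation.

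**Lemma 3** *Let $G$ be a stopping game and let $\lambda_i=4^{-k_i}$, for integers $k_i\ge0$. By adding $2\sum_i k_i$ average nodes, one obtains a stopping game with the same player nodes and feasible region, whose unweighted objective function is $F_\lambda$.*

For each child $j$ of a player node $i$, set $j_0=j$ and add average nodes $j_1,\dots,j_{k_i}$, where $j_l$ has children $i$ and $j_{l-1}$. Make $j_{k_i}$ the child of $i$ in place of $j$. Then
$$v(j_{k_i})-v(i)=2^{-k_i}(v(j)-v(i)),$$
so both slacks of $i$ are multiplied by $2^{-k_i}$. Every new node has a path to $j$ through average nodes, so the game remains stopping. This proves the lemma.

Multiplying all weights by a constant does not change the $\rho$-paths. We may therefore use any integer powers of 4 as weights.

### 1.2 Notation

In our constructions, the name of a node also denotes its entry in the current vector. We write $x:=\mathrm{MIN}(a,b)$ to declare a min node with children $a$ and $b$, and similarly for $\mathrm{MAX}$. For such a min node, $x=\min\{a,b\}-r(x)$.

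We also use convex combinations of nodes, with dyadic coefficients, as if they were nodes. For example, $(1-\ell)u$ combines $u$ with the 0-sink, and $1/4$ combines the two sinks. A combination of $d$ nodes whose coefficients are multiples of $2^{-k}$ needs at most $dk$ average nodes. To build it, label the leaves of a complete binary tree of depth $k$ in $d$ consecutive blocks, and collapse every subtree that has only one label.

### 1.3 Previous Work

Condon [5] proved that the program has no other local minimum and asked whether the algorithms of that paper run in polynomial time. Křetínský, Ramneantu, Slivinskiy and Weininger [13] extended the program to non-stopping games and implemented it. The complexity of the games themselves was settled recently by different techniques. Soleymani and Farina [15] gave a quasipolynomial algorithm. Asadi, Chatterjee, Ibsen-Jensen and Totzke [2] approximate the values of even concurrent games in polynomial time, building on a preprint of OpenAI to which they credit the turn-based case.

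The closest result to ours that we know is due to Jarre [10]. It concerns Nesterov's Chebyshev–Rosenbrock function, a polynomial of degree four with a single stationary point. Jarre showed that every polygonal descent path from a particular point has exponentially many segments. Disser and Mosis [6], and then Bach, Disser, Huiberts and Mosis [3], proved exponential bounds for the active-set method under every pivot rule. The bound in [3] holds for a quadratic objective. These bounds use a specially designed objective function and a chosen starting point. Here the objective is prescribed by the game, and our main bound holds for almost every starting point. We know of no earlier bound for arbitrary descent directions from a random start in a quadratic program with a single local minimum.

Counting segments is also the method of Allamigeon, Benchimol, Gaubert and Joswig [1] for paths near the central path of a linear program. Kaul and Végh [11] extended their bound to Markov decision processes. The coefficients in those examples have exponentially many bits.

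The function $F$ is the gap of a linear complementarity problem. Hansen and Ibsen-Jensen [9] showed that the parameters governing interior point methods for such problems can be large for discounted games. E.-Nagy and Végh [7] studied how far rescaling, which corresponds to our weights, can reduce one such parameter.

Doubling the number of oscillations by repeated folding is an old idea, and we do not claim it. It is present in the Klee–Minty cube [12], in Nesterov's nonsmooth example [8], and on a logarithmic scale in [1, 11]. Section 2.1 adapts it to games. The new constructions are those of Sections 2.2 and 2.3.

## 2 Long Paths

We describe three families of games. The first has a bad standard starting point, the second has bad random starting points, and the third has a bad starting point for every choice of weights.

### 2.1 The Standard Initial Vector

A *chain* has an input node $x_0$, a factor $\gamma\in\{1/2,1\}$ and a first offset $\kappa_1>0$. Set $u_0=0$, and for $1\le j\le m$ let
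$$x_j:=\mathrm{MIN}\big(\gamma x_{j-1},\ \gamma(u_{j-1}+\kappa_j)\big),\qquad u_j=\frac{\gamma(u_{j-1}+x_{j-1})}{2},\qquad \kappa_{j+1}=\frac{\gamma\kappa_j}{8}.$$
Whenever we use a chain, we check that these expressions can be built from average nodes.

For $0\le j\le m$, define the affine function
$$y_j=1+\frac{u_j-x_j}{\kappa_{j+1}}.$$
The children of $x_j$ have mean $u_j+\gamma\kappa_j/2$ and differ by $\gamma\kappa_j|y_{j-1}|$. Hence $x_j=u_j+4\kappa_{j+1}(1-|y_{j-1}|)-r(x_j)$, or equivalently
$$y_j=4|y_{j-1}|-3+\frac{r(x_j)}{\kappa_{j+1}}.$$
Condition (b) of Lemma 2 therefore holds if $0\le r(x_j)\le2\kappa_{j+1}$. Since $y_0=1-x_0/\kappa_1$, we obtain the following.

**Lemma 4** *Suppose that on some path $x_0$ takes both of the values $0$ and $2\kappa_1$, and that $r(x_j)\le2\kappa_{m+1}$ throughout, for $1\le j\le m$. Then the path has at least $2^m$ segments.*

Our first game consists of the node $x_0:=\mathrm{MIN}(1,1)$ and a chain with $\gamma=\kappa_1=1/2$. A node of value $\kappa_{j+1}$ is obtained from one of value $\kappa_j$ by averaging four times with the 0-sink. So each level of the chain needs a constant number of nodes. The graph is acyclic, and hence stopping. We give $x_0$ weight $4^{-5m}$ and the other min nodes weight 1, and apply Lemma 3.

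The *standard initial vector* has entry 0 at every min node. As there are no max nodes, this is the starting point of both successive approximation and Converge From Below in [5].

**Theorem 1** *For every $n\ge2$ there is a stopping SSG with $n$ min nodes, no max nodes and $O(n)$ average nodes, in which every $4^{n-1}$-path from the standard initial vector has at least $2^{n-1}$ segments.*

Take $m=n-1$. At the initial vector the children of $x_j$ have values $0$ and $\kappa_j/2$, for $j\ge1$. Thus the vector is feasible, only $x_0$ is unstable, and $F_\lambda=4^{-5m}$. On a $4^m$-path we have $F_\lambda\le16^{-2m}$, so (1) gives $r(x_j)\le16^{-m}=2\kappa_{m+1}$ for $j\ge1$. The entry $x_0$ moves from $0$ to its optimal value $1=2\kappa_1$. Lemma 4 completes the proof. $\square$

### 2.2 A Random Initial Vector

The last argument needs a starting point at which $F$ is extremely small. The slacks deep in a chain can be far larger than the residuals that Lemma 4 tolerates, so the argument says nothing about a typical feasible vector.

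We overcome this in three steps. First, we add edges from each level to the last node. They confine the slacks of a level to a constant multiple of its tolerance, everywhere in $P$, and yet they do not disturb the folding. Second, we make all offsets proportional to a node $t$ whose optimal value is 1. The objective function is then small whenever $t$ is small. Third, we add nodes that place almost all the volume of $P$ where $t$ is small.

Fix positive integers $m$ and $\rho$, and put
$$\ell_j=8^{-j-1}\quad(j\ge0),\qquad \theta=\frac{2^{-18}}{\rho\sqrt m},\qquad K=\left\lceil\frac{6m+4}{\theta}\right\rceil .$$
The game has the nodes
$$t:=\mathrm{MIN}(1,1),\qquad u_0=t/2,\qquad x_0:=\mathrm{MIN}(u_0,1/4),\qquad w_k:=\mathrm{MAX}(t,t)\quad(1\le k\le K),$$
and, for $1\le j\le m$, the nodes
$$
\begin{aligned}
a_j&=(1-\ell_j)u_{j-1}, & p_j&:=\mathrm{MIN}(a_j,c_j),\\
b_j&=(1-\ell_j)x_{j-1}+\ell_jt, & x_j&:=\mathrm{MIN}(p_j,b_j),\\
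c_j&=(1-8\ell_j)x_m+8\ell_jt,\qquad & u_j&=(p_j+b_j)/2 .
\end{aligned}
$$
We abbreviate $x_m$ to $z$. Every cycle passes through some $c_j$. From $c_j$, average nodes lead to $t$, whose children are the 1-sink. Hence the game is stopping.

The nodes $x_j$ and $p_j$ have weight $\ell_j^{-2}$. The nodes $t,w_1,\dots,w_K$ have weight $\omega$, the largest power of $1/4$ with $\omega(K+1)\le2^{-14}/\rho$. Lemma 3 removes the weights, at the cost of a number of average nodes polynomial in $m$ and $\rho$.

**Theorem 2** *For all positive integers $m$ and $\rho$ there is a stopping SSG, with $n=O(\rho m^{3/2})$ player nodes and size polynomial in $n$, that has the following property. With probability at least $1-2^{-m}$ over a random feasible vector $\bar v$, every $\rho$-path from $\bar v$ has at least $2^m$ segments.*

Taking $\rho=1$ gives the bound stated in the introduction. We work in the weighted game and prove three statements, which together imply the theorem:

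(i) a random feasible vector has $t\le\theta$ with probability at least $1-2^{-m}$;

(ii) every vector of $P$ with $t\le\theta$ has $F_\lambda\le2^{-12}/\rho$;

(iii) a path that starts with $t\le1/2$, ends with $t\ge3/4$, and has $F_\lambda\le2^{-12}$ throughout, has at least $2^m$ segments.

By (iii), the bound applies even to the task of bringing $t$ within $1/4$ of its optimal value.

*Proof of (i).* Let $Q$ be the projection of $P$ onto the $2m+2$ min nodes. It is convex and contains the origin. It also has an interior point: take $t=1/2$, and choose $x_0,p_1,x_1,\dots,p_m,x_m$ in turn, positive and sufficiently small. The constraints $p_j\le c_j$ can be met strictly because $c_j\ge8\ell_jt$.

Over a point of $Q$, each $w_k$ ranges freely in $[t,1]$. So the projection of a random feasible vector has density proportional to $(1-t)^K$ on $Q$.

Now halve all coordinates. This maps the part of $Q$ with $t>\theta$ into $Q$, and multiplies its volume by $2^{-2m-2}$. For $\theta<t\le1$ we have
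$$(1-t/2)^K\ge(1+t/2)^K(1-t)^K\ge2^{K\theta/2}(1-t)^K,$$
since $1+s\ge2^s$ for $0\le s\le1$. The probability of the image is therefore at least $2^{K\theta/2-2m-2}\ge2^m$ times the probability that $t>\theta$. As the former is at most 1, (i) follows.

*Proof of (ii).* Consider any vector of $P$, and recall that its entries are non-negative. Feasibility gives $x_k\le b_k\le x_{k-1}+\ell_kt$. Summing over $k>j$, we get
$$x_j\ge z-\ell_jt\qquad(0\le j\le m).$$

In the other direction, $x_j\le p_j\le c_j\le z+8\ell_jt$ for $j\ge1$. Also $x_0\le u_0\le z+8\ell_0t$, because $8\ell_0=1$. It follows in turn that
$$b_j\le z+65\ell_jt\quad(j\ge1),\qquad u_j\le z+65\ell_jt\quad(j\ge0),\qquad a_j\le z+520\ell_jt\quad(j\ge1).$$

So for $j\ge1$, every slack of $p_j$ and $x_j$ is at most $521\ell_jt\le2^{10}\ell_jt$. Each of these $2m$ nodes contributes at most $2^{20}t^2$ to $F_\lambda$. The slacks of $x_0$ are at most $t/2$ and $1/4$, so it contributes at most $8t$. Each of the other $K+1$ player nodes contributes at most $\omega$. If $t\le\theta$, then
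$$F_\lambda\le2^{21}m\theta^2+8\theta+\omega(K+1)\le\frac{2^{-15}+2^{-15}+2^{-14}}{\rho}<\frac{2^{-12}}{\rho}.$$

*Proof of (iii).* Keep only the part of the path from the last point at which $t=1/2$. On this part $1/2\le t\le1$. We do not assume that it stays in the unit cube. By (1), for each of the nodes $x_j$ and $p_j$,
$$r(x_j),\ r(p_j)\ \le\ \ell_j/64\ \le\ \ell_jt/32.\tag{2}$$

We begin by comparing $c_j$ with $a_j$ and $b_j$. From $x_0\le t/2$ and $x_j\le b_j$, induction gives
$$x_j\le(1/2+\ell_1+\dots+\ell_j)t\le5t/8.$$
In particular $t-z\ge3t/8$, and so
$$c_j=z+8\ell_j(t-z)\ge z+3\ell_jt.\tag{3}$$

We claim that for $1\le j\le m$,
$$x_j\le z+\ell_jt\qquad\text{and}\qquad\min\{a_j,b_j\}\le z+2\ell_jt.\tag{4}$$
The proof is by downward induction. The first inequality is trivial for $j=m$. If it holds for $j$, then (2) gives
$$\min\{a_j,b_j,c_j\}\le x_j+r(x_j)+r(p_j)\le z+2\ell_jt.$$
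By (3), this minimum is not attained by $c_j$, and the second inequality follows. Next, $u_{j-1}\ge x_{j-1}$ by feasibility, so both $a_j$ and $b_j$ are at least $(1-\ell_j)x_{j-1}\ge x_{j-1}-\ell_jt$. Hence $x_{j-1}\le z+3\ell_jt\le z+\ell_{j-1}t$. This is the first inequality for $j-1$, and (4) is proved.

We now apply Lemma 2 to the functions
$$y_j=\frac{2(u_j-x_j)}{\ell_{j+1}t}-2\qquad(0\le j\le m).$$
Condition (c) holds with $h=u_m-x_m-\ell_{m+1}t$.

For condition (a), note that both children of $x_0$ equal $1/4$ when $t=1/2$. At that point $u_0-x_0=r(x_0)\le\ell_1t/4$, so $y_0<-1$. At the end of the path, $u_0-x_0\ge t/2-1/4\ge t/6$, so $y_0>1$.

For condition (b), suppose that $|y_{j-1}|\le1$. By the definitions,
$$a_j-b_j=(1-\ell_j)(u_{j-1}-x_{j-1})-\ell_jt=\ell_jt\left(\frac{y_{j-1}}2-e_0\right),$$
where $e_0=\ell_j(1+y_{j-1}/2)$ lies in $[0,1/32]$. Thus $a_j\le\min\{a_j,b_j\}+\ell_jt/2$. Together with (3) and (4), this shows that $a_j<c_j$. Consequently $p_j=a_j-r(p_j)$, and by (2),
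$$p_j-b_j=\ell_jt\left(\frac{y_{j-1}}2-e\right)\qquad\text{for some } e\in[0,1/16].$$
Since $u_j-x_j=|p_j-b_j|/2+r(x_j)$, we obtain
$$y_j=|4y_{j-1}-8e|+\frac{16\,r(x_j)}{\ell_jt}-2.$$
Both $8e$ and the middle term lie in $[0,1/2]$. So $y_j$ is within 1 of $4|y_{j-1}|-2$, which gives (b). This proves (iii), and with it the theorem. $\square$

The max player has no real choice in these games, so they can be solved by linear programming [5, Section 1.3]. The obstacle comes from the quadratic objective function.

### 2.3 Weighted Objective Functions

Both examples so far rely on Lemma 3, and one might hope to undo them by weighting the terms of $F$ in the opposite way. The next game defeats every choice of weights. It has two chains that read the same input. In each chain, any one node can displace that input across the whole range read by the other chain.

In this section, the name of a node denotes its entry minus $1/2$. An expression $\sum_i\alpha_i\xi_i+\kappa$ in nodes $\xi_i$, with $\alpha_i\ge0$, is then a convex combination of those nodes and the sinks, provided that
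$$|\kappa|\le\Big(1-\sum_i\alpha_i\Big)\Big/2.\tag{5}$$

Let $\kappa_j=2^{-3j-1}$, $\delta=2\kappa_{m+1}$ and $\epsilon=4^{-m}\delta^4$. Put $u_0=u'_0=0$, and let $x'_0$ be another name for $x_0$. The nodes are
$$
\begin{aligned}
x_0&:=\mathrm{MAX}\big((1-\epsilon)x_m,\ x'_m/2-1/8\big),\\
x_j&:=\mathrm{MIN}(x_{j-1},\ u_{j-1}+\kappa_j), & u_j&=(u_{j-1}+x_{j-1})/2,\\
x'_j&:=\mathrm{MAX}(x'_{j-1},\ u'_{j-1}-\kappa_j), & u'_j&=(u'_{j-1}+x'_{j-1})/2,
\end{aligned}
$$
for $1\le j\le m$.

When $u_{j-1}$ or $u'_{j-1}$ is expanded in terms of player nodes, its coefficients sum to $1-2^{1-j}$. So (5) holds for every child. Every cycle passes through $x_0$, and both children of $x_0$ put positive weight on the sinks, so the game is stopping. Setting all player nodes to 0 makes them all stable, and this is therefore $\bar v^*$.

The nodes $x_j$ form a chain with $\gamma=1$ and $2\kappa_1=1/8$. The quantities $-x'_j$ obey the same relations, with input $-x_0$. Lemma 4 applies to both.

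**Theorem 3** *For every $m\ge1$ there is a stopping SSG, with $n=2m+1$ player nodes and size polynomial in $n$, that has the following property. For all positive weights $\lambda$, there is a feasible vector from which every $2^m$-path for $F_\lambda$ has at least $2^m$ segments.*

Let $A$ be the least weight among $x_1,\dots,x_m$, attained at $x_k$. Let $B$ be the least weight among $x'_1,\dots,x'_m$, attained at $x'_l$. We construct two feasible vectors and show that one of them has the required property.

The first vector has
$$x_0=\dots=x_{k-1}=-\frac18,\qquad x_k=\dots=x_m=-\frac1{8(1-\epsilon)},$$
with $x'_1,\dots,x'_m$ chosen in turn to be stable. The sequence $x_j$ is negative and non-increasing, so $u_{j-1}\ge x_{j-1}$. Thus $x_{j-1}$ is the smaller child of $x_j$, and every $x_j$ with $j\ne0,k$ is stable. All $x'_j$ are at most 0, so $x_0$ is stable too. The slacks of $x_k$ are positive, and are at most $\epsilon$ and 1. Hence the vector is feasible and $F_\lambda\le\epsilon A$.

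The second vector has
$$x'_0=\dots=x'_{l-1}=\frac18,\qquad x'_l=\dots=x'_m=\frac12,$$
with $x_1,\dots,x_m$ chosen in turn to be stable. In the same way, $x'_{j-1}$ is the larger child of $x'_j$, so every $x'_j$ with $j\ne0,l$ is stable. Since $x_m\le x_0=1/8=x'_m/2-1/8$, the node $x_0$ is stable. The slacks of $x'_l$ are positive and at most 1. Hence the vector is feasible and $F_\lambda\le B$.

Suppose first that $2^mB\le\delta^2A$. On a $2^m$-path from the second vector we have $F_\lambda\le\delta^2A$. By (1), $r(x_j)\le\delta$ for $1\le j\le m$. The input $x_0$ moves from $1/8$ to 0, so Lemma 4 applies to the first chain.

Otherwise $A<2^mB/\delta^2$. On a $2^m$-path from the first vector,
$$F_\lambda\le2^m\epsilon A<4^m\epsilon B/\delta^2=\delta^2B.$$
So $r(x'_j)\le\delta$ for $1\le j\le m$. Now $-x_0$ moves from $1/8$ to 0, and Lemma 4 applies to the second chain. $\square$

## 3 Upper Bounds

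We show that Theorem 1 is within a factor of two of the truth. We then consider the single segment from $\bar v$ to $\bar v^*$, which shows that two natural strengthenings of Theorems 2 and 3 are false.

Distances are measured in the maximum norm. We need a form of the usual maximum principle.

**Lemma 5** *Let $\bar v$ be feasible, with $d=\|\bar v-\bar v^*\|>0$. Then $v^*(i)-v(i)=d$ at some unstable min node, or $v(i)-v^*(i)=d$ at some unstable max node.*

By symmetry, assume that the set $S$ of nodes with $v^*(i)-v(i)=d$ is non-empty. It contains no sink, and it contains both children of each of its average nodes.

If $i\in S$ is a max node, choose a child $j$ with $v^*(j)=v^*(i)$. Since $v(j)\le v(i)$, we have $j\in S$. If $i\in S$ is a stable min node, choose a child $j$ with $v(j)=v(i)$. Since $v^*(j)\ge v^*(i)$, again $j\in S$. If $S$ had no unstable min node, these choices would keep the play in $S$ forever. That is impossible in a stopping game, and the lemma follows.

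### 3.1 The Continued Perturbation Algorithm

Condon rules out other local minima by moving every unstable node a small distance toward its children, while the remaining nodes are kept stable. We follow this perturbation for as long as it stays feasible.

> **algorithm** Continued Perturbation
>
> &emsp;let $\bar v$ be any feasible vector of $G$
>
> &emsp;**while** the set $U$ of unstable nodes is non-empty
>
> &emsp;&emsp;for $g\ge0$, obtain $G_g$ from $G$ by making each $i\in U$ a sink, of value $v(i)+g$ for a min node and $v(i)-g$ for a max node
>
> &emsp;&emsp;let $\bar v_g$ be the optimal value vector of $G_g$
>
> &emsp;&emsp;move along $\bar v_g$ from $g=0$ to the first value $g_1$ at which a node of $U$ has a zero slack in $G$
>
> &emsp;&emsp;let $\bar v\leftarrow\bar v_{g_1}$

**Theorem 4** *In a stopping SSG with $n$ player nodes, the algorithm traces a descent path with at most $2^n-1$ segments from any feasible vector $\bar v$. No term of $F$ increases along the path, so it is a descent path for every $F_\lambda$. Its length is exactly $\|\bar v-\bar v^*\|$.*

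We examine one iteration, and show that (i) it stays feasible and increases no term, (ii) $g_1$ exists and the distance to $\bar v^*$ falls by the length travelled, and (iii) it has at most $2^{n-|U|}$ segments.

For (i), note that $\bar v_0=\bar v$, since $\bar v$ makes every player node of $G_0$ stable. Each entry of $\bar v_g$ is a max-min of averages of sink values. So it changes at rate at most 1 as $g$ grows. A node of $U$ moves toward its children at rate exactly 1, and therefore neither of its slacks increases. These slacks remain positive for $g<g_1$. Player nodes outside $U$ remain stable, and their terms remain zero.

For (ii), as long as the slacks in $U$ are positive, $\bar v_g$ is feasible and its unstable nodes are exactly those of $U$. By Lemma 5, $\|\bar v_g-\bar v^*\|$ is the maximum over $i\in U$ of $\pm(v^*(i)-v_g(i))$, with the plus sign at min nodes and the minus sign at max nodes. Hence
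$$\|\bar v_g-\bar v^*\|=\|\bar v-\bar v^*\|-g.$$
This cannot hold for arbitrarily large $g$, so $g_1$ exists. By continuity the equation also holds at $g_1$. The length travelled is $g_1$.

For (iii), fix one of the $2^{n-|U|}$ pairs of strategies of $G_g$. Its value vector is affine in $g$, and equals $\bar v_g$ exactly when it is feasible in $G_g$. This happens on a closed interval of values of $g$, possibly empty. Every $g$ lies in one of these intervals, as we see by selecting edges of zero slack in $\bar v_g$. So $\bar v_g$ has at most $2^{n-|U|}$ affine pieces.

Each iteration removes at least one node from $U$ and adds none. The algorithm therefore ends at $\bar v^*$, after at most $\sum_{u=1}^n2^{n-u}=2^n-1$ segments. By (ii), their total length is the initial distance. $\square$

Thus there is always a descent path that is as short as the straight line in the maximum norm. The lower bounds of Section 2 come entirely from the number of turns.

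### 3.2 The Straight Segment

Theorems 1 and 3 allow the objective function to rise by an exponential factor, while Theorem 2 pays for the factor $\rho$ with more player nodes. This is unavoidable. We claim that *in every stopping SSG, the segment from a random feasible vector to $\bar v^*$ is an $(n+1)$-path with probability at least $3/4$.*

Let $\eta=1/(4n)$. The vectors $\bar v$ with $\bar v^*+(1+\eta)(\bar v-\bar v^*)\in P$ form a copy of $P$ inside $P$, scaled by $1/(1+\eta)$. This copy has probability at least $(1+\eta)^{-n}\ge3/4$. For such a vector, write
$$F\big(\bar v^*+s(\bar v-\bar v^*)\big)=sF(\bar v)+s(1-s)b,$$
for a suitable constant $b$. The left side is non-negative at $s=1+\eta$, so $b\le4nF(\bar v)$. For $0\le s\le1$, the right side is then at most $(n+1)F(\bar v)$, as claimed.

In Theorem 3, the bad starting vector depends on the weights. This too is unavoidable. We claim that *for every feasible $\bar v\ne\bar v^*$, there are positive weights for which the segment from $\bar v$ to $\bar v^*$ is a descent path.*

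Take the node $i$ given by Lemma 5. No node moves farther along the segment than $i$ does, so neither slack of $i$ increases. Both start positive, and one ends at zero. The term of $i$ therefore has a negative derivative at $\bar v$. If $\lambda_i$ is sufficiently large and the other weights are 1, then $F_\lambda$ also has a negative derivative there. Its derivative at the other end is non-positive, because $F_\lambda\ge0$ on the segment and $F_\lambda(\bar v^*)=0$. The derivative is affine, and so it is non-positive throughout.

## 4 Conclusions

The absence of spurious local minima in Condon's program does not make descent efficient. In the worst case the number of straight steps is $\Theta(2^n)$. It can be $2^{\Omega(n^{2/3})}$ from almost all of the feasible polytope, and no fixed weighting of the terms makes every starting point good.

We do not know whether the exponent $n^{2/3}$ for a random start can be raised to $\Omega(n)$. The exact worst case, between $2^{n-1}$ and $2^n-1$, is also open. Finally, our bounds do not cover methods that change the weights as they go. Section 3.2 shows that good weights exist at every point, and it would be interesting to find a simple local rule for choosing them.
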